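# A short proof of the continuity and approximability of competitive spectral radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** The competitive spectral radius is the value of a game in which two opposed players compose nonexpansive maps, the payoff being the escape rate of the trajectory. Akian, Gaubert, Marchesini and Morris proved that it is a Lipschitz function of the dynamics and of the action sets, by means of an infinite dimensional non-linear eigenproblem. We derive their theorem, with the same constants, directly from the definition of the value: a strategy of one game is played against a strategy of the other, and the two trajectories separate at most linearly. We also obtain their approximation theorems without any fixed point theorem, and show that plain value iteration reaches the precision $h$ in $O(1/h)$ steps.

## I. Introduction

### A. Motivation

In the *matrix multiplication games* of Asarin, Cervelle, Degorre, Dima, Horn and Kozyakin [1], players Min and Max take turns to pick matrices $A_k\in\mathcal A$ and $B_k\in\mathcal B$, and Min pays Max
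$$\limsup_{k\to\infty}\|A_1B_1\cdots A_kB_k\|^{1/k}.$$
Akian, Gaubert and Marchesini [2] replaced the matrices by nonexpansive maps of a hemi-metric space. They showed that the resulting *escape rate game* has a value, which they named the *competitive spectral radius*. Up to a logarithm, it is a two-player version of the joint and lower spectral radii.

The lower spectral radius can be discontinuous [3], [4]. Nevertheless, Akian, Gaubert, Marchesini and Morris [5, Th. III.1] proved that the competitive spectral radius is Lipschitz under perturbations that are uniform in the state. Their proof starts from the maximin characterization of [2], which provides a $1$-Lipschitz function $v$ with $Sv\ge\rho+v$, where $S$ is the Shapley operator and $\rho$ is the value. This function comes from a compactness argument in a function space. They then compare two Shapley operators through nested infima and suprema, and apply the characterization again. We show that all three steps can be avoided.

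### B. Contributions

Our main contribution is a direct proof of this continuity theorem (Theorem III.1). It uses only two nearest-point maps, nonexpansiveness and the triangle inequality. The matrix case follows (Corollary III.2). The statement presupposes that the value exists. So that nothing is imported from [2] or [5], we include a short proof of this fact, which needs no topology (Proposition II.2).

We next treat the approximation results of [5]. One two-sided inequality, applied twice, gives an explicit error bound for value iteration on a grid (Theorem IV.1). This implies the discretization bound [5, Th. IV.6] (Corollary IV.2). It also lowers the cost of the precision $h$, for a cone of dimension $n$, from $O(h^{-2n})$ to $O(h^{-n})$ operations (Corollary IV.3 and Remark IV.1). For completeness, we recover the guarantee [5, Th. IV.8] for the damped algorithm as well (Theorem IV.4).

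Section II defines the game and its value. Section III deals with continuity, and Section IV with approximation.

### C. Related works

The closest work is [5], to which the statements of Theorem III.1 and Corollary III.2 are due. We know of no other proof of them. In the one-player case, Jungers [3] proved the continuity of the lower spectral radius in the presence of an invariant pair of embedded cones, and Bochi and Morris [4] characterized its points of continuity for invertible matrices.

The tools used here are classical. Translating moves in order to carry a strategy from one game to another is the principle of the alternating simulations of Alur, Henzinger, Kupferman and Vardi [6]. See Pola and Tabuada [7] for an approximate version, and Gleizer, Madnani and Mazo [8] for mean payoffs. Proposition II.2 is an instance of the determinacy theorem of Wolfe [9], and we prove it by the standard argument, built on that of Gale and Stewart [10].

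The interpolation operator of Section IV, and the use of inequality (5) to control it, come from [5]. Finite horizon bounds similar to (7) were given by Zwick and Paterson [11] for finite mean-payoff games, and by Protasov, Jungers and Blondel [12] for one player. The upper bound in (7) appears in [2]. The rate in Theorem IV.4 is a case of the theorem of Baillon and Bruck [13], and our derivation is a variant of the random walk argument of Cominetti, Soto and Vaisman [14].

## II. The competitive spectral radius

### A. Hemi-metric spaces

**Definition II.1.** A *hemi-metric* on a set $X$ is a map $d:X\times X\to\mathbb R$ such that $d(x,z)\le d(x,y)+d(y,z)$ for all $x,y,z$, and such that $d(x,y)=d(y,x)=0$ exactly when $x=y$.

Negative values are allowed, but $d(x,y)+d(y,x)\ge0$, and $d^\circ(x,y):=\max(d(x,y),d(y,x))$ is a metric. A map $T:X\to X$ is *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y$.

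### B. The escape rate game

Let $\mathcal A,\mathcal B$ be nonempty sets, let $(T_{ab})_{a\in\mathcal A,b\in\mathcal B}$ be nonexpansive self-maps of $X$, and let $x_0\in X$. At turn $k\ge1$, Min announces $a_k\in\mathcal A$, Max replies with $b_k\in\mathcal B$, and the state becomes $x_k=T_{a_kb_k}x_{k-1}$. Min pays Max
$$J_\infty:=\limsup_{k\to\infty}\frac{d(x_k,x_0)}{k}.$$
Replacing $x_0$ by $y_0$ changes the numerator by at most $2d^\circ(x_0,y_0)$, so $J_\infty$ depends only on the actions.

A *history* is a word $a_1b_1\dots a_kb_k$ with $k\ge0$, and a *strategy* selects a move as a function of all earlier moves. Min *guarantees* $\lambda$ if she has a strategy such that $J_\infty\le\lambda$ on every play consistent with it. Max guarantees $\lambda$ if he can likewise enforce $J_\infty\ge\lambda$. The game has the *value* $\rho$ if Min guarantees every $\lambda>\rho$ and Max guarantees every $\lambda<\rho$.

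We make the following assumption throughout. It is weaker than the standing assumption of [2], [5], under which the set of points $T_{ab}x_0$ is compact.

**Assumption II.1.** $R:=\sup_{a,b}d^\circ(T_{ab}x_0,x_0)<\infty$.

This condition does not depend on $x_0$. Passing through the point $T_{a_{k+1}b_{k+1}}x_0$, we get
$$d(x_{k+1},x_0)\le d(x_k,x_0)+R,\qquad d(x_0,x_{k+1})\le d(x_0,x_k)+R. \tag{1}$$
Since $d(x_k,x_0)\ge-d(x_0,x_k)$, it follows that $|J_\infty|\le R$.

### C. Cones and the Funk metric

Let $C\subset\mathbb R^n$ be a closed convex pointed cone with nonempty interior, and write $x\le_Cy$ when $y-x\in C$. The *Funk hemi-metric* on $\operatorname{Int}C$ is
$$\operatorname{Funk}(x,y):=\log\inf\{t>0\mid x\le_Cty\}.$$
Hilbert's projective metric $\operatorname{Hil}(x,y):=\operatorname{Funk}(x,y)+\operatorname{Funk}(y,x)$ is unchanged when $x$ or $y$ is rescaled. Order preserving, positively homogeneous self-maps of $\operatorname{Int}C$ are nonexpansive for $\operatorname{Funk}$. They include the set $\operatorname{End}(\operatorname{Int}C)$ of linear maps $x\mapsto xA$ preserving $\operatorname{Int}C$.

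### D. Existence of the value

**Proposition II.2.** *The escape rate game has a value.*

*Proof.* It suffices to show that every $\lambda\in\mathbb R$ is guaranteed by one of the players. The infimum of the numbers guaranteed by Min, which lies in $[-R,R]$, is then the value.

Call a history of $k$ turns *marked* if $d(x_k,x_0)>k\lambda$. Consider the following sets of histories:

- $W$, those from which Min can ensure that only finitely many marked histories occur;
- $Q$, the marked histories outside $W$;
- $U$, those from which Max can force a visit to $Q$ at a strictly later turn.

We claim that every history $u\notin U$ belongs to $W$. There is an action $a$ such that $uab\notin U\cup Q$ for all $b$, since otherwise $u$ would be in $U$. Let Min keep choosing such actions until a new marked history occurs, if one ever does. That history is not in $Q$, so it is in $W$, and she switches to a strategy witnessing this. Either way only finitely many marked histories occur, which proves the claim.

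If the empty history is in $W$, then Min guarantees $\lambda$. Otherwise, by the claim, it lies in $U$, as does every element of $Q$. Then Max can force infinitely many visits to $Q$, and so he guarantees $\lambda$. ∎

## III. Continuity of the competitive spectral radius

Let $(E,\delta)$ be a metric space, and let $\delta_H$ be the Hausdorff distance between its nonempty compact subsets. For a family $T=(T_{ab})_{a,b\in E}$ of nonexpansive self-maps of $X$, let $\rho(T,\mathcal A,\mathcal B)$ be the value of the game with action sets $\mathcal A,\mathcal B\subset E$.

**Theorem III.1** ([5, Th. III.1]). *Let $T,T'$ be two such families. Suppose that, for some $L>0$ and $\epsilon\ge0$,*
$$d^\circ(T_{ab}x,T'_{a'b'}x)\le L\big(\delta(a,a')+\delta(b,b')\big)+\epsilon \tag{2}$$
*for all $a,b,a',b'\in E$ and $x\in X$. Then, for all nonempty compact sets $\mathcal A,\mathcal A',\mathcal B,\mathcal B'\subset E$,*
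$$|\rho(T,\mathcal A,\mathcal B)-\rho(T',\mathcal A',\mathcal B')|\le\eta:=L\big(\delta_H(\mathcal A,\mathcal A')+\delta_H(\mathcal B,\mathcal B')\big)+\epsilon .$$

Since compact sets are bounded, (2) implies Assumption II.1 for both games, so both values exist.

*Proof.* Call the two games $\Gamma,\Gamma'$ and their values $\rho,\rho'$. Let $p:\mathcal A'\to\mathcal A$ and $q:\mathcal B\to\mathcal B'$ send each action to a nearest point. By (2),
$$d(T_{p(a')b}\,x,\;T'_{a'q(b)}\,x)\le\eta\qquad\text{for all }a'\in\mathcal A',\ b\in\mathcal B,\ x\in X. \tag{3}$$

Let $\lambda<\rho$ and $\lambda'>\rho'$. Take a strategy $\tau$ of Max guaranteeing $\lambda$ in $\Gamma$, and a strategy $\sigma'$ of Min guaranteeing $\lambda'$ in $\Gamma'$. Start both games at $x_0=x_0'$, and let these two strategies play each other. At turn $k$:

- $\sigma'$ selects $a'_k$ in $\Gamma'$, and we enter $a_k:=p(a'_k)$ as the move of Min in $\Gamma$;
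- $\tau$ replies $b_k$ in $\Gamma$, and we enter $b'_k:=q(b_k)$ as the move of Max in $\Gamma'$.

By nonexpansiveness and (3), the states of the two plays satisfy
$$d(x_k,x'_k)\le d(T_{a_kb_k}x_{k-1},T_{a_kb_k}x'_{k-1})+d(T_{a_kb_k}x'_{k-1},T'_{a'_kb'_k}x'_{k-1})\le d(x_{k-1},x'_{k-1})+\eta .$$
Hence $d(x_k,x_k')\le k\eta$, and so $d(x_k,x_0)\le k\eta+d(x'_k,x_0)$. The first play is consistent with $\tau$ and the second with $\sigma'$. Dividing by $k$ and taking upper limits therefore gives $\lambda\le\eta+\lambda'$. Thus $\rho\le\rho'+\eta$, and exchanging the two games completes the proof. ∎

*Remark III.1.* The proof shows that $\rho\le\rho'+\eta$ whenever some maps $p,q$ satisfy (3). In particular, by taking almost nearest points, the theorem extends to bounded action sets.

We now specialize to $X=\operatorname{Int}C$, $d=\operatorname{Funk}$ and $T_{AB}x=xAB$, and write $\rho(\mathcal A,\mathcal B)$ for the value. The *Thompson distance* $d_T(A,A')$ on $\operatorname{End}(\operatorname{Int}C)$ is the least $s\ge0$ such that
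$$e^{-s}xA'\le_CxA\le_Ce^sxA'\qquad\text{for all }x\in\operatorname{Int}C.$$
A *part* is a class of operators at finite distance from each other.

**Corollary III.2** ([5, Cor. III.2]). *For nonempty compact subsets of a part of $\operatorname{End}(\operatorname{Int}C)$, with $\delta_H$ induced by $d_T$,*
$$|\rho(\mathcal A,\mathcal B)-\rho(\mathcal A',\mathcal B')|\le\delta_H(\mathcal A,\mathcal A')+\delta_H(\mathcal B,\mathcal B').$$

*Proof.* If $s=d_T(A,A')$ and $t=d_T(B,B')$, then $xAB\le_Ce^sxA'B\le_Ce^{s+t}xA'B'$, and symmetrically. So (2) holds with $T'=T$, $L=1$ and $\epsilon=0$. ∎

*Example III.1.* In the population game of [5, §V], $T_{\alpha\beta}x=x\Lambda(\alpha,\beta)$. The nonzero entries of the Leslie matrix $\Lambda$ are the survival rates $\alpha$, chosen by Min, and the fertility rates $\beta$, chosen by Max. Suppose that each action set is moved by at most $\theta$, in the Hausdorff distance induced by the sup-norm of the logarithms of the rates. Nearest-point maps then give $\Lambda(p(\alpha'),\beta)\le e^\theta\Lambda(\alpha',q(\beta))$ entrywise. By Remark III.1 and symmetry, the value moves by at most $\theta$. This bound is attained when all rates are multiplied by $e^{-\theta}$.

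## IV. Approximating the competitive spectral radius

Let the $T_{ab}$ be self-maps of $\operatorname{Int}C$ that are nonexpansive for $d=\operatorname{Funk}$. Fix $e^*$ in the interior of the dual cone. We work under the hypothesis of [5].

**Assumption IV.1** (Small cone). Some closed cone $K\subset C$ is invariant under all the $T_{ab}$, and its section $\Sigma:=\{x\in K\mid\langle x,e^*\rangle=1\}$ is a nonempty subset of $\operatorname{Int}C$.

We play the game on $X:=K\setminus\{0\}$. As $\Sigma$ is compact, there is $r>0$ such that $C$ contains every closed Euclidean ball of radius $r$ centered in $\Sigma$. For $x,y\in\Sigma$, this gives $x\le_C(1+\|x-y\|/r)\,y$, so
$$\operatorname{Hil}(x,y)\le2\|x-y\|/r. \tag{4}$$
Hence $D:=\sup_{x,y\in X}\operatorname{Hil}(x,y)$ is finite. Moreover, for each $h>0$, there is a finite *grid* $Y\subset\Sigma$ such that every $x\in X$ is within Hilbert distance $h$ of $Y$. Fix any such grid, and take $x_0\in Y$.

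For each $x\in X$, choose a set $N(x)\subset Y$ containing at least one point $z$ with $\operatorname{Hil}(x,z)\le h$. Define the Shapley operator $S$ and its discretization $G:\mathbb R^Y\to\mathbb R^Y$ by
$$Sf(x):=\inf_a\sup_bf(T_{ab}x),\qquad Gv(y):=\inf_a\sup_b\min_{z\in N(T_{ab}y)}\big[d(T_{ab}y,z)+v(z)\big].$$
The choice $N(x)=Y$ gives the operator $\hat F_h^+$ of [5], because $d(tx,z)=\log t+d(x,z)$.

Both operators are monotone and commute with the addition of constants. Assumption II.1 and nonexpansiveness show that $S$ preserves the set $\operatorname{Lip}_1$ of real functions such that $f(x)-f(y)\le d(x,y)$ for all $x,y\in X$. By definition, every $f\in\operatorname{Lip}_1$ satisfies
$$f(x)\le d(x,z)+f(z)\le f(x)+\operatorname{Hil}(x,z). \tag{5}$$

Set $w:=d(\cdot,x_0)\in\operatorname{Lip}_1$. Functions are restricted to $Y$ when $G$ is applied to them.

**Theorem IV.1.** *For every $m\ge1$, the number $g_m:=[G^mw](x_0)$ satisfies*
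$$\frac{g_m}m-h-\frac Dm\le\rho\le\frac{g_m}m .$$

*Proof.* Let $s_m:=[S^mw](x_0)$. Applying (5) with $z\in N(x)$ gives $Sf\le Gf\le Sf+h$ on $Y$, for every $f\in\operatorname{Lip}_1$. By induction, $S^mw\le G^mw\le S^mw+mh$ on $Y$. In particular,
$$s_m\le g_m\le s_m+mh. \tag{6}$$

Applying (5) with $f=S^mw$ and $z=x_0$ gives
$$w+s_m-D\le S^mw\le w+s_m\qquad\text{on }X.$$
By backward induction, $S^mw(x)$ is the value of the $m$-turn game starting at $x$ with terminal payoff $w$. Let $\kappa>0$, and let a player act $\kappa$-optimally in this game during each successive block of $m$ turns. In this way Min can make $w$ increase by at most $s_m+\kappa$ per block, and Max can make it increase by at least $s_m-D-\kappa$ per block. By (1), an unfinished block adds at most $mR$. Letting $\kappa\to0$, we obtain
$$s_m-D\le m\rho\le s_m. \tag{7}$$
The theorem follows from (6) and (7). ∎

**Corollary IV.2.** *If $v\in\mathbb R^Y$ and $\alpha,\beta\in\mathbb R$ satisfy $\alpha+v\le Gv\le\beta+v$, then $\alpha-h\le\rho\le\beta$.*

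*Proof.* With $c:=\max_Y|v-w|$, iteration gives $m\alpha-2c\le g_m\le m\beta+2c$. Let $m\to\infty$ in Theorem IV.1. ∎

The case $\alpha=\beta$ and $G=\hat F_h^+$ is [5, Th. IV.6]. No eigenvector needs to be computed, however, since Theorem IV.1 gives the following at once.

**Corollary IV.3.** *After $m=\max(1,\lceil D/h\rceil)$ iterations of $G$, we have $\rho\in[g_m/m-2h,\;g_m/m]$.* ∎

*Remark IV.1.* Suppose that the action sets are finite. As in [5], regard the dimension and the cones as fixed and the grid as given, and count an evaluation of $T_{ab}$ or $\operatorname{Funk}$ as $O(1)$ operations. Divide the hyperplane $\langle x,e^*\rangle=1$ into cubes of diameter $rh/2$, and let $Y$ contain one point of $\Sigma$ from each cube meeting $\Sigma$. By (4), this is a grid, and $|Y|=O(h^{1-n})$.

Let $N(x)$ consist of the grid point in the cube of $x/\langle x,e^*\rangle$, found by rounding coordinates and one table lookup. An iteration then costs $O(|\mathcal A||\mathcal B||Y|)$ operations. The total cost is $O(|\mathcal A||\mathcal B|h^{-n})$, to be compared with $O(|\mathcal A||\mathcal B|h^{-2n})$ in [5].

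We finally consider the algorithm of [5] itself, relative value iteration with Krasnoselskii–Mann damping. Take $N(x)=Y$ and $v_0=0$, and set, for all $k\ge0$,
$$\lambda_k:=[Gv_k](x_0),\qquad u_k:=Gv_k-\lambda_k,\qquad v_{k+1}:=\tfrac12(v_k+u_k).$$
Let $\|v\|_H:=\max v-\min v$. Let $M:=M^+-M^-$, where $M^+$ and $M^-$ are the supremum and infimum of $d(T_{ab}x,y)$ over all actions and all $x,y\in\Sigma$.

**Theorem IV.4** ([5, Th. IV.8]). *The test $\|v_{k+1}-v_k\|_H\le h$ is met for some $k\le\frac4\pi(M/h)^2$. Whenever it is met, $\rho\in[\lambda_k-3h,\lambda_k+2h]$.*

*Proof.* The function $u_k-v_k=2(v_{k+1}-v_k)$ vanishes at $x_0$. So the test implies $|Gv_k-\lambda_k-v_k|\le2h$, and Corollary IV.2 gives the second assertion.

For the first, note that $M^-\le Gv-\min v\le M^+$ for all $v$, so $\|u_j\|_H\le M$. Also $\|u_i-u_j\|_H\le\|v_i-v_j\|_H$, because $G$ is monotone and commutes with constants. For $0\le i\le j$, put
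$$\phi(i,j):=\tfrac12\big(\|v_i-u_j\|_H+\|v_i-v_j\|_H\big),$$
with the boundary values $\phi(-1,j):=M$ and $\phi(i,i-1):=0$. Then
$$\|v_i-u_j\|_H\le\phi(i-1,j),\qquad\|v_i-v_j\|_H\le\phi(i,j-1). \tag{8}$$
The first inequality is clear for $i=0$, and otherwise follows from $v_i=\frac12(v_{i-1}+u_{i-1})$. The second is clear for $j=i$, and otherwise follows by expanding $v_j$ in the same way. Hence $\phi(i,j)\le\frac12\big(\phi(i-1,j)+\phi(i,j-1)\big)$.

Let $k\ge1$. Start from $(i,j)=(k-1,k)$, and repeatedly subtract $1$ from a coordinate chosen by a fair coin, until the boundary is reached. Then $\phi(k-1,k)$ is at most $M$ times the probability of stopping at $i=-1$. This event requires $j-i+1$, a simple random walk started at $2$, to stay positive for $k$ steps. By the reflection principle, the latter has probability $\mathbb P(-2<Z_k\le2)$, where $Z_k$ is a sum of $k$ independent fair signs. Two integers of this interval have the parity of $k$. So, by (8),
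$$\|v_{k+1}-v_k\|_H=\tfrac12\|v_k-u_k\|_H\le\tfrac12\phi(k-1,k)\le M\,2^{-k}\binom k{\lfloor k/2\rfloor}\le M\sqrt{\frac2{\pi k}} .$$
If $M>h$, the test is thus met at $k=\lceil\frac2\pi(M/h)^2\rceil\le\frac4\pi(M/h)^2$. If $M\le h$, it is met at $k=0$. ∎

## V. Conclusion

The competitive spectral radius is Lipschitz because each player can imitate a strategy of a nearby game, and nonexpansive maps do not amplify the errors of the imitation. Its approximation needs only finite horizon values and rounding to a single grid point. This removes the full interpolation step, identified in [5] as the bottleneck of the numerical scheme.

Our arguments do not yield the maximin characterization or the stationary optimal strategy of Max obtained in [2]. They also leave open the question, raised in [5], of continuity under the domination condition of [4].
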